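# Task Variability Determines Which Epistemic Errors Can Be Detected with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sloman, Caprio and Kaski (2025) propose to bound a learner's epistemic error, the total variation distance from its predictor to a random target task, using the variability of the task distribution. That bound is false as stated. We show that variability instead governs the error that a procedure with limited memory can detect. Let $\mathcal W$ be the variability after normalizing each event by its probability, and suppose likelihood ratios are bounded. A procedure that streams $n$ target observations through $o(\log^2(1/\mathcal W))$ bits detects a discrepancy of size $\alpha$ on at most a fraction $n\mathcal W^{1-o(1)}/\alpha^2$ of tasks. The order of the memory threshold is optimal. A converse shows that, for every finite task family, the least favorable variability gives the exact exponent of the sample complexity. In particular, learning a parity on $d$ bits with $o(d^2)$ memory takes $2^{d-o(d)}$ samples, which sharpens the known $2^{\Omega(d)}$ to the cost of exhaustive search. We also determine the memory–sample trade-off for sparse feature interactions, up to subpolynomial factors.

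## 1 INTRODUCTION

An error is called epistemic when more knowledge of the data-generating process would remove it. Sloman, Caprio and Kaski (2025), henceforth SCK, ask how large such errors are when a predictor trained on several tasks meets a new one, and which of them can be reduced. Their main theorem states that

$$\Pr(\mathbf e\ge\alpha+\mathcal B+\mathcal C+\mathcal D)\le \mathcal V/\alpha^2 .$$

Here $\mathbf e$ is the total variation error on the target task. The terms $\mathcal B,\mathcal C,\mathcal D$ measure approximation bias, lack of convergence and distribution shift. The variability $\mathcal V$ is the largest variance, across tasks, of the probability of an event.

This inequality fails: $\mathcal V$ can be arbitrarily small while $\mathcal B=\mathcal C=\mathcal D=0$ and $\mathbf e=1/2$ on every task (Proposition 1). But the error in that example is hard to find, even with target data. This suggests that variability controls which errors can be acted upon.

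Our main contribution is to prove this for all one-pass procedures with limited memory. Examples include deployment monitors and single-epoch fine-tuning. Let $a(Q)$ be the probability that such a procedure raises an alarm after $n$ observations from $Q$. For a predictor $\widehat P$, our bound reads

$$\Pr\Big(|a(Q)-a(\widehat P)|\ge\alpha+n(\mathcal B+\mathcal C+\mathcal D)\Big)\le \frac{n\,\mathcal W^{1-o(1)}}{\alpha^2},$$

where $\mathcal W$ is a normalized form of $\mathcal V$. For bounded likelihood ratios it holds with any memory of $o(\log^2(1/\mathcal W))$ bits, and some limit of this order is necessary.

Our second contribution is a converse for every finite task family. A single counter detects the error with about $1/\mathcal W$ observations, where $\mathcal W$ is computed under the least favorable task distribution. So between logarithmic and squared-logarithmic memory, extra memory does not change the exponent of the sample complexity.

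*Example.* At each site, a binary outcome is determined by an interaction of $j$ out of $d$ features, and the relevant features vary between sites. A predictor that treats the outcome as a coin flip has epistemic error $1/2$ everywhere. A monitor that stores all its data notices this after $O(\log d)$ cases, for fixed $j$. A monitor with $s$ bits needs $(d/s)^j$ cases, up to a factor $d^{o(1)}$ (Corollary 3).

**Structure of the paper.** Section 2 fixes the setting and Section 3 defines detectable error. Section 4 states the general bounds and their converse. Section 5 treats two families of classification tasks, and Section 6 describes what remains open. Proofs are in Appendix B.

**Learning with limited memory.** Raz (2016) proved that learning parities requires quadratic memory or exponentially many samples. Later work extended this to classes satisfying a spectral or extractor condition (Raz, 2017; Moshkovitz and Moshkovitz, 2018; Garg et al., 2018; Beame et al., 2018). In our notation, the spectral results give $\mathcal W^{-c}$ samples for some constant $c>0$, for learning a function from labeled examples. We obtain the optimal exponent $1-o(1)$, for the easier problem of detection and on arbitrary sample spaces. To our knowledge this exponent is new even for parities. Appendix A identifies the ideas we borrow.

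## 2 PROBLEM FORMULATION

A **task** is a probability distribution $Q$ on a measurable space. The target task is drawn from a **task distribution** $\mathcal Q$ with barycenter $\overline Q=\mathbb E\,Q$. Unless stated otherwise, $\Pr$ and $\mathbb E$ refer to this draw. Logarithms are to base 2.

We compare tasks with a reference distribution $P$, which may be $\overline Q$ or a predictor under scrutiny. Each task has a likelihood ratio $L_Q=dQ/dP$, jointly measurable in the task and the observation.

**Definition 1 (Variability and relative variability).** With suprema over events $A$,

$$\mathcal V=\sup_A\operatorname{Var}Q(A),\qquad \mathcal W=\sup_{A:\,P(A)>0}\frac{\mathbb E\,(Q(A)-P(A))^2}{P(A)}.$$

The first quantity is that of SCK. The second accounts for the smaller sampling noise of rare events.

**Definition 2 (Auditor).** For integers $n,s\ge1$, an $(n,s)$-auditor has at most $2^s$ states. It starts in a state $M_0$ and reads independent observations $X_1,\dots,X_n$ once, in order. It draws $M_t$ from an arbitrary distribution depending on $(t,M_{t-1},X_t)$. Finally, it raises an alarm with a probability determined by $M_n$.

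The auditor's rules may depend on $\mathcal Q$, on $P$, and on a random seed independent of the target task and its data. We charge nothing for the rules, the seed, the clock or computation. In particular, everything learned from source tasks is free, and only information retained from target data counts toward $s$.

For a predictor $\widehat P$ already fitted to source data, the only property of SCK's three terms that we use is the triangle inequality

$$d_{\rm TV}(\widehat P,\overline Q)\le\mathcal B+\mathcal C+\mathcal D. \tag{1}$$

## 3 DETECTABLE EPISTEMIC ERROR

**Definition 3 (Detectable error).** Let $a(Q)$ be the alarm probability of an auditor $\mathsf A$ when its observations come from $Q$. The error of $P$ that $\mathsf A$ detects on task $Q$ is

$$\mathbf e_{\mathsf A}=|a(Q)-a(P)|.$$

If a one-observation auditor could be chosen with knowledge of $Q$, its best detectable error would be $d_{\rm TV}(P,Q)$. Our auditors must discover from data where to look. The classical example of linear equations shows how much this matters.

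**Proposition 1 (Small variability can conceal large error).** For integers $b\ge1$ and $d\ge2$, there is a task distribution on a finite space such that, with $P=\overline Q$, we have $L_Q\le2^b$ and:

1. $\mathcal V\le\mathcal W\le2^{-b(d-1)}$, while $d_{\rm TV}(\overline Q,Q)=1-2^{-b}$ for every task.
2. An auditor with $d+2$ observations and $b(d+1)^2/4+O(\log d)$ bits has $\mathbf e_{\mathsf A}\ge3/4$ on every task.
3. If $b=1$ and $2\le j\le d$, an auditor with $O(j2^{d-j})$ observations and $j^2/4+O(j)$ bits has $\mathbf e_{\mathsf A}\ge1/2$ on every task.

Part 1 contradicts Lemma 1 and Theorem 1 of SCK. Their argument applies Chebyshev's inequality to a fixed event and then lets that event depend on the task. Part 2 shows that a variability bound on detectable error must restrict memory.

## 4 GENERAL RESULT

**Outline of results.** Theorem 1 treats arbitrary task distributions through a higher-order form of variability. Theorem 2 expresses the result in terms of $\mathcal W$, and Theorem 3 is its converse.

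The proof follows the likelihood ratio of the auditor's state, as a function of the task, and caps it when it becomes large. Capping at a single level costs a factor $n^2$: a large ratio has $n$ steps in which to build up, and can appear at any of $n$ times. We instead use increasing caps on $K$ nested time grids. Fine grids have many times but short build-up periods, and coarse grids have the reverse. This reduces $n^2$ to $n^{1+1/K}$.

### 4.1 Arbitrary Task Distributions

A **weight** is a measurable function $g$ from tasks to $[0,1]$. Write

$$|g|=\mathbb E\,g(Q),\qquad L_g(x)=\mathbb E[g(Q)L_Q(x)].$$

Thus $g$ selects a subpopulation of mass $|g|$, whose barycenter has likelihood ratio $L_g/|g|$.

**Definition 4 (Variability of order $k$).** For an integer $k\ge2$, a number $\rho\in(0,1)$ is $k$-admissible if every weight with $|g|\ge\rho$ satisfies

$$\mathbb E_P\big[(L_g/|g|)^k\big]\le1+\rho/|g|.$$

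**Theorem 1 (Detectable error depends on variability, data and memory).** Let $\rho$ be $k$-admissible. For every $(n,s)$-auditor, every integer $K\ge1$ and every $\alpha>0$,

$$\Pr(\mathbf e_{\mathsf A}\ge\alpha)\le 50K\,n^{1+1/K}\left(\frac{2^s}{\rho}\right)^{2K/k}\frac{\rho}{\alpha^2}.$$

*Remark 1 (Changing tasks).* The theorem also holds when $X_t\sim Q_t$ for an arbitrarily dependent sequence $(Q_1,\dots,Q_n)$ drawn before the data, provided $\rho$ is $k$-admissible for each marginal law. In the proof, replace the task by the sequence. Definition 4 is used one step at a time, and a weight on sequences reduces to a weight on $Q_t$ by conditional expectation.

### 4.2 Bounded Likelihood Ratios

**Assumption 1.** There is $b\ge1$ such that $L_Q\le2^b$ for every task.

For example, this holds for classification with $2^b$ labels and a shared input distribution, when $P$ assigns labels uniformly.

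**Lemma 1 (Relative variability controls every order).** Under Assumption 1, suppose $\mathcal W\le2^{-r}$ with $r\ge1$. Then $\rho=k^2r\,2^{bk-r}$ is $k$-admissible whenever it is less than 1.

**Theorem 2 (Variability bound for auditors with limited memory).** Under Assumption 1, suppose $\mathcal W\le2^{-r}$ with $r\ge1$, and put

$$\Delta=\big(b\,r\,(s+r)\big)^{1/3}.$$

Every $(n,s)$-auditor satisfies, for all $\alpha>0$,

$$\Pr(\mathbf e_{\mathsf A}\ge\alpha)\le\frac{n\,2^{-r+8\Delta}}{\alpha^2}. \tag{2}$$

If $P=\overline Q$, the same quantity bounds

$$\Pr\big(|a(Q)-a(\widehat P)|\ge\alpha+n(\mathcal B+\mathcal C+\mathcal D)\big).$$

Moreover, let $r\to\infty$ with $b=o(r)$ and $\log n=o(r)$. If $\Pr(\mathbf e_{\mathsf A}\ge\alpha)\ge\alpha$ for a fixed $\alpha>0$, then

$$s\ge\big(\tfrac18-o(1)\big)\,r^2/b. \tag{3}$$

When $b(s+r)=o(r^2)$, we have $\Delta=o(r)$, which gives the bound announced in the introduction. Proposition 1 achieves detection with $(\frac14+o(1))r^2/b$ bits. So (3) is optimal within a factor of two, including its dependence on $b$.

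*Remark 2 (Unnormalized variability).* For $P=\overline Q$, we have $\operatorname{Var}Q(A)\le\min\{\mathcal V,4^bP(A)^2\}$, and hence $\mathcal W\le2^b\sqrt{\mathcal V}$. For fixed $b$, detection with $o(\log^2(1/\mathcal V))$ bits therefore takes $\mathcal V^{-1/2+o(1)}$ observations. The exponent $1/2$ cannot be improved. Two equally likely tasks $(1-2\gamma,2\gamma,0)$ and $(1-2\gamma,0,2\gamma)$ have $\mathcal V=\gamma^2$. Checking whether both rare outcomes occur distinguishes either task from their barycenter in $O(1/\gamma)$ observations.

### 4.3 A Converse for Every Task Family

For a family $\mathcal F$ of tasks, let $n^\star(s)$ be the least $n$ for which some $(n,s)$-auditor has $a(P)\le1/3$ and $a(Q)\ge2/3$ for all $Q\in\mathcal F$.

**Theorem 3 (Variability determines the sample complexity).** Let $\mathcal F$ be a finite family satisfying Assumption 1. Suppose the minimum of $\mathcal W$ over task distributions on $\mathcal F$ equals $2^{-r}$, with $1\le r<\infty$. There is an absolute constant $C$ such that, for all $s\ge C(r+b)$,

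$$\tfrac19\,2^{r-8\Delta}\le n^\star(s)\le C(r+b)^3\,2^{r+b}.$$

Consequently, as $r\to\infty$,

$$n^\star(s)=2^{(1+o(1))r}\qquad\text{whenever}\qquad C(r+b)\le s=o(r^2/b).$$

Neither bound depends on the number of tasks or the size of the sample space.

### 4.4 Reducing the Error

An $(n,s)$-learner processes data like an auditor, then makes a decision or outputs a predictor. Below, $M$ denotes its final state together with its seed, and expectations include its data and randomness.

**Corollary 1 (Undetectable error resists adaptation).** Under the conditions of Theorem 2 with $P=\overline Q$, let $\eta=(n+1)2^{-r+8\Delta}$. For any loss $\ell(M,x)\in[0,1]$ and a fresh target observation $X$,

$$\mathbb E\,\ell(M,X)\ge\inf_v\mathbb E_{\overline Q}\,\ell(v,X)-2\sqrt\eta.$$

For any output predictor $\widehat P_M$,

$$\mathbb E\,d_{\rm TV}(\widehat P_M,Q)\ge\tfrac12\,\mathbb E\,d_{\rm TV}(\overline Q,Q)-2\sqrt\eta.$$

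While $\eta$ is small, the learner therefore gains almost nothing over the best decision made without target data.

## 5 SPECIAL CASES

In both cases an observation is a pair $(u,y)$. A task draws $u$ from a common input distribution and sets $y=c(u)\in\{-1,1\}$ for its own rule $c$. Under $P$, the label is uniform and independent of $u$.

**Weakly correlated rules.**

**Corollary 2 (Exhaustive search is optimal).** Suppose $N$ rules have pairwise correlations at most $1/N$ in absolute value, and fix $\gamma>0$. A learner with $o(\log^2N)$ bits needs $N^{1-o(1)}$ observations to reach prediction accuracy $1/2+\gamma$ on average over the rules. With $O(\log N)$ bits, $O(N\log N)$ observations suffice to identify the rule with probability at least $2/3$.

Parities on $d$ bits have $N=2^d$, so subquadratic memory forces $2^{d-o(d)}$ observations.

**Sparse interactions.** Theorem 1 is also sharp at memory sizes far above $\log^2(1/\mathcal W)$. Let $u$ be uniform on $\{-1,1\}^d$, and let $\mathcal F$ consist of the rules $c_S(u)=\prod_{i\in S}u_i$ with $|S|=j$.

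**Corollary 3 (The trade-off for interactions of order $j$).** Fix $j\ge2$. There is a constant $C_j$ such that, for $C_j\log d\le s\le d$,

$$(d/s)^j\,2^{-C_j\sqrt{\log d}}\le n^\star(s)\le C_j\,(d/s)^j\log^{j+1}d.$$

## 6 DISCUSSION

Small task variability does not imply small epistemic error. It implies that a procedure with limited memory needs many target observations to notice the error or improve its decisions. After normalization, variability gives the exact exponent of the number needed for detection, in every finite family with bounded likelihood ratios.

**Limitations.** We have not determined the lower-order term in (2). For $b=1$ and $s\ge r$, our term is $O((rs)^{1/3})$, while Proposition 1 shows that order $\sqrt s$ is necessary. These have the same order only when $s$ is of order $r^2$. The constant in (3) is left between $1/8$ and $1/4$. Our results allow only one pass over the data. Finally, Theorem 3 concerns detection, and correcting an error once it has been detected may cost more.

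# Appendix

## A ADDITIONAL RELATED WORKS

**Memory lower bounds.** Two ideas in our proof come from Raz (2017) and Garg et al. (2018): truncating large values, and bounding the probability of a state through a high moment of progress toward it. The preprint arXiv:2612.50783, on noisy labels, also uses a reference law with uniform labels and moments of the mass of a fixed set of targets. We claim no priority for these devices. Our sharp exponent comes from the nested caps, together with estimates in which each observation costs only a variance.

Garg et al. (2020) prove lower bounds for particular distinguishing problems. Kol et al. (2017) treat sparse parities, and Dagan and Shamir (2018) treat weak correlations. Lyu et al. (2023) allow a constant number of passes, which we do not.

**Statistical queries.** Relative variability is closely related to the statistical query dimensions of Blum et al. (1994) and Feldman (2017). The upper bound in Theorem 3 follows Feldman's minimax approach. Steinhardt et al. (2016) and Gonen et al. (2020) relate statistical queries to limited memory, with polynomial losses in the parameters.

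## B PROOFS

### B.1 General Result

#### B.1.1 Arbitrary Task Distributions

Theorem 1 follows from four lemmas. The first extends Definition 4 to weights of small mass.

**Lemma 2.** If $\rho$ is $k$-admissible, every weight $g$ satisfies

$$\mathbb E_PL_g^k\le|g|^k+\rho|g|^{k-1}+2\rho^k,\qquad \operatorname{Var}_PL_g\le\rho|g|+2\rho^2.$$

*Proof.* Suppose $|g|\ge\rho$. The first inequality follows from the definition. For the second, use $\mathbb E_PL_g=|g|$ and

$$\mathbb E_PL_g^2\le(\mathbb E_PL_g^k)^{2/k}\le|g|^2(1+\rho/|g|).$$

If $|g|<\rho$, choose $c\in[0,1]$ so that $g'=g+c(1-g)$ has mass $\rho$. Then $0\le L_g\le L_{g'}$, and the previous case gives $\mathbb E_PL_{g'}^k\le2\rho^k$ and $\mathbb E_PL_{g'}^2\le2\rho^2$. ∎

**The capped likelihood ratios.** Set

$$m=\lfloor n^{1/K}\rfloor+1,\qquad G=(2^s/\rho)^{1/k},\qquad R=G^K,\qquad \tau_i=m^{K-i}\quad(0\le i\le K).$$

Then $2\le m\le2n^{1/K}$ and $n<m^K$. We may assume $\alpha\le1$ and $mn\rho R\le1$, since otherwise the theorem is trivial.

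The **depth** $i(t)$ of a time $t$ is the least $i$ such that $\tau_i$ divides $t$. Time 0 has depth 0, and times $1,\dots,n$ have depths in $\{1,\dots,K\}$.

Fix the auditor's seed. Let $\mathbb E_0$ denote expectation over a run on observations from $P$. Define $F_0(Q)=1$ and

$$\widetilde F_t(Q)=\mathbb E_0\big[F_{t-1}(Q)L_Q(X_t)\mid M_t\big],\qquad F_t(Q)=\min\{\widetilde F_t(Q),G^{i(t)}\}.$$

Both are functions of $Q$ and $M_t$, and $0\le F_t\le R$. The mass removed by the caps is

$$\lambda_t(Q)=\mathbb E_0[\widetilde F_t(Q)-F_t(Q)],\qquad \lambda(Q)=\sum_{t=1}^n\lambda_t(Q).$$

For a weight $\chi$ and a function $F$ of the task, write $\langle F\rangle_\chi=\mathbb E[\chi(Q)F(Q)]/|\chi|$. This averages over the task only.

**Lemma 3.** Let $t$ have depth $i\ge1$, and let $\chi$ be a fixed weight with $|\chi|\ge\mu_i:=m\tau_i\rho R$. Then

$$\mathbb E_0\langle\widetilde F_t\rangle_\chi^k\le9\,G^{(i-1)k}.$$

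*Proof.* Let $t'$ be the largest multiple of $\tau_{i-1}$ below $t$. Then $t-t'<m\tau_i$ and $F_{t'}\le G^{i-1}$. Put $\delta=\rho R/|\chi|$, so that $\delta\le1/(m\tau_i)\le1/2$.

For $t'<u\le t$, condition on $M_{u-1}$ and consider the weight $g=\chi F_{u-1}/R$. Define

$$Y=\langle F_{u-1}\rangle_\chi=\frac{R|g|}{|\chi|},\qquad Y'=\frac{R\,L_g(X_u)}{|\chi|}.$$

The observation $X_u$ has law $P$ and is independent of $M_{u-1}$. Lemma 2 therefore gives

$$\mathbb E_0[(Y')^k\mid M_{u-1}]\le Y^k+\delta Y^{k-1}+2\delta^k\le Y^k+\delta(2+Y^k),$$

where we used $Y^{k-1}\le1+Y^k$ and $2\delta^k\le\delta$.

Since $\langle\widetilde F_u\rangle_\chi=\mathbb E_0[Y'\mid M_u]$, Jensen's inequality yields

$$2+\mathbb E_0\langle\widetilde F_u\rangle_\chi^k\le(1+\delta)\big(2+\mathbb E_0\langle F_{u-1}\rangle_\chi^k\big).$$

Iterate from $t'$ to $t$, using $F_u\le\widetilde F_u$. The result is at most $e\,(2+G^{(i-1)k})\le9G^{(i-1)k}$. ∎

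**Lemma 4.** $\mathbb E\,\lambda(Q)\le6Kmn\rho R^2$.

*Proof.* Fix $t\in\{1,\dots,n\}$ of depth $i$. Since $\tau_i\le n$, we have $\mu_i\le1$.

Consider a state $w$ that has probability $\pi_w>0$ at time $t$ under $P$. Let $f$ be the function $\widetilde F_t$ at that state, and let $U=\{Q:f(Q)>G^i\}$. Choose a weight as follows:

- If $\mathcal Q(U)\ge\mu_i$, take $\chi=\mathbf 1_U$.
- Otherwise, take $\chi=\mathbf 1_U+c(1-\mathbf 1_U)$, with $c$ chosen so that $|\chi|=\mu_i$.

Put $y=\langle f\rangle_\chi$. The contribution of $w$ to $\mathbb E\lambda_t$ is

$$\pi_w\,\mathbb E(f-G^i)_+\le\pi_w|\chi|\,y.$$

The weight $\chi$ is determined by $(t,w)$, so Lemma 3 applies and gives $\pi_wy^k\le9G^{(i-1)k}$.

If $y>G^i$, the contribution is at most

$$\pi_wy\le9G^{(i-1)k-i(k-1)}=9G^{i-k}\le9R\rho\,2^{-s}.$$

If $y\le G^i$, then $\chi$ must be of the second kind, and the contribution is at most $\pi_w\mu_iR$.

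Summing over at most $2^s$ states gives

$$\mathbb E\lambda_t\le9R\rho+m\tau_i\rho R^2\le6m\tau_i\rho R^2.$$

At most $n/\tau_i$ times have depth $i$. Sum over those times and over the $K$ depths. ∎

**Lemma 5.** For every set $U$ of tasks with mass $\beta\ge\rho$,

$$\big|\mathbb E[\mathbf 1_U(Q)\,(a(Q)-a(P))]\big|\le\tfrac R2\sqrt{3n\rho\beta}+\mathbb E\,\lambda(Q).$$

*Proof.* Let $\psi_t$ be the alarm probability under $P$, conditional on $M_t$. By the Markov property, this is a martingale in $[0,1]$ with $\psi_0=a(P)$. Hence

$$\sum_{t=1}^n\mathbb E_0(\psi_t-\psi_{t-1})^2\le\tfrac14. \tag{4}$$

The uncapped ratio $F_t^*(Q)=\mathbb E_0[\prod_{u\le t}L_Q(X_u)\mid M_t]$ satisfies the recursion for $F_t$ with the caps removed. By induction, $F_n\le F_n^*$. We also have

$$\mathbb E_0F_n^*=1,\qquad \mathbb E_0F_n=1-\lambda(Q),\qquad a(Q)=\mathbb E_0[F_n^*\psi_n].$$

It follows that

$$0\le a(Q)-\mathbb E_0[F_n\psi_n]\le\lambda(Q). \tag{5}$$

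Given $M_{t-1}$, both $L_Q(X_t)-1$ and $\psi_t-\psi_{t-1}$ have mean zero. Therefore

$$\mathbb E_0[\widetilde F_t\psi_t]=\mathbb E_0[F_{t-1}\psi_{t-1}]+\mathbb E_0\big[F_{t-1}(L_Q(X_t)-1)(\psi_t-\psi_{t-1})\big].$$

Replacing $\widetilde F_t$ by $F_t$ lowers the left side by an amount in $[0,\lambda_t(Q)]$. These losses have the opposite sign to the difference in (5). Telescoping thus gives

$$\Big|a(Q)-a(P)-\sum_{t=1}^n\mathbb E_0\big[F_{t-1}(Q)(L_Q(X_t)-1)(\psi_t-\psi_{t-1})\big]\Big|\le\lambda(Q).$$

Integrate over $Q\in U$. The $t$-th summand becomes $\mathbb E_0[Z_t(\psi_t-\psi_{t-1})]$, where

$$Z_t=R\,(L_g(X_t)-|g|),\qquad g=\mathbf 1_UF_{t-1}/R.$$

Given $M_{t-1}$, the weight $g$ is fixed and has mass at most $\beta$. Lemma 2 gives

$$\mathbb E_0Z_t^2\le R^2(\rho\beta+2\rho^2)\le3R^2\rho\beta.$$

Cauchy–Schwarz and (4) finish the proof. ∎

*Proof of Theorem 1.* The combined bound from Lemmas 4 and 5 is the same for every seed, so it also holds after averaging over the seed. Let $U=\{Q:a(Q)-a(P)\ge\alpha\}$ have mass $\beta$. If $\beta\ge\rho$, then

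$$\alpha\beta\le\tfrac R2\sqrt{3n\rho\beta}+6Kmn\rho R^2\le\frac{\alpha\beta}2+\frac{3n\rho R^2}{8\alpha}+6Kmn\rho R^2.$$

Since $\alpha\le1$, this gives $\beta\le(\tfrac34+12Km)\,n\rho R^2/\alpha^2$. That bound also holds when $\beta<\rho$.

The same argument applies to $\{Q:a(Q)-a(P)\le-\alpha\}$. The two masses sum to at most $25Kmn\rho R^2/\alpha^2$. Substitute $m\le2n^{1/K}$ and $R^2=(2^s/\rho)^{2K/k}$. ∎

#### B.1.2 Bounded Likelihood Ratios

*Proof of Lemma 1.* Let $|g|\ge\rho$. Put $\xi=L_g/|g|-1$ and $v=2^{-r}/|g|$, so that $2^{-r}\le v<1$. For every event $A$, Cauchy–Schwarz and $g^2\le g$ give

$$|\mathbb E_P[\xi\mathbf 1_A]|=\frac{|\mathbb E[g(Q)(Q(A)-P(A))]|}{|g|}\le\sqrt{vP(A)}.$$

Taking $A=\{\xi>z\}$ and $A=\{\xi<-z\}$ shows that $P(|\xi|>z)\le2v/z^2$. Since $|\xi|\le2^b$,

$$\mathbb E_P\xi^2\le v+\int_{\sqrt v}^{2^b}\frac{4v}{z}\,dz\le v\,(1+4b\ln2+2r\ln2)\le6brv.$$

On the range $0\le1+\xi\le2^b$, Taylor's theorem gives

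$$(1+\xi)^k\le1+k\xi+\tfrac12k^22^{b(k-2)}\xi^2.$$

Take expectations and use $\mathbb E_P\xi=0$ and $3b\le4^b$. The result is at most $1+k^2r2^{bk}v=1+\rho/|g|$. ∎

*Proof of Theorem 2.* Inequality (2) is trivial unless $8\Delta<r$ and $n\le2^r$, so assume both. Since $\Delta^3\ge br^2$, we then have $r>512$, $\Delta\ge r^{2/3}$ and $b<\Delta/64$.

Choose $k=\lceil\Delta/b\rceil$ and $K=\lceil r/\Delta\rceil$. Then

$$2\le k\le r,\qquad bk\le2\Delta,\qquad K\le2r/\Delta\le r.$$

Also $50r^4\le2^{r^{2/3}}\le2^\Delta$ for $r>512$. The number $\rho$ in Lemma 1 therefore satisfies

$$2^{-r}\le\rho,\qquad 50K\rho\le50r^4\,2^{2\Delta-r}\le2^{3\Delta-r}<1.$$

Finally, $n^{1/K}\le2^\Delta$ and

$$(2^s/\rho)^{2K/k}\le2^{4br(s+r)/\Delta^2}=2^{4\Delta}.$$

Theorem 1 now gives (2).

For the version with $\widehat P$, note that $|a(\widehat P)-a(\overline Q)|\le n\,d_{\rm TV}(\widehat P,\overline Q)$ and apply (1).

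For (3), use Lemma 1 and Theorem 1 with $K=1$ and $k=\lceil r/(2b)\rceil$. Taking logarithms gives

$$3\log\alpha\le2\log n+\frac{4b(s+r)}r-\frac r2+b+O(\log r).$$

Hence $4bs/r\ge r/2-o(r)$. ∎

#### B.1.3 The Converse

*Proof of Theorem 3.* A successful auditor has $\mathbf e_{\mathsf A}\ge1/3$ on every task. Applying (2) to the minimizing task distribution gives the lower bound.

For the upper bound, put $w=2^{-r}$ and

$$z_A(Q)=\frac{(Q(A)-P(A))^2}{P(A)}.$$

Since $|Q(A)-P(A)|\le\min\{1,2^bP(A)\}$, we have $z_A(Q)\le2^b$.

There is a finitely supported random event $A$ such that $\mathbb E_Az_A(Q)\ge w/2$ for every $Q\in\mathcal F$. Otherwise the convex hull of the vectors $z_A\in\mathbb R^{\mathcal F}$ would be disjoint from $[w/2,\infty)^{\mathcal F}$. A separating hyperplane would then give a task distribution with $\mathcal W\le w/2$, a contradiction.

Let $J=\lceil r+b\rceil+3$ and $\gamma_j=2^{j-2}w$ for $0\le j<J$. Then

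$$z_A(Q)\le\frac w4+\sum_{j<J}2\gamma_j\mathbf 1\{z_A(Q)\ge\gamma_j\}.$$

So for each $Q\in\mathcal F$, some $j$ satisfies

$$\Pr\nolimits_A\big(z_A(Q)\ge\gamma_j\big)\ge\frac1{2J\,2^j}. \tag{6}$$

For every $j$, the auditor runs $6J2^j$ trials. Each trial has three steps.

1. Draw an independent copy of $A$ from the seed, and set $h=\frac12\sqrt{\gamma_jP(A)}$.
2. Count occurrences of $A$ in $\lceil C_0J2^b/\gamma_j\rceil$ fresh observations.
3. Set an alarm flag if $2h\le2^bP(A)$ and the observed frequency differs from $P(A)$ by at least $h$.

Consider a trial with $2h\le2^bP(A)$. Under $P$ or any task in $\mathcal F$, the indicator of $A$ has variance at most $2^bP(A)$. By Bernstein's inequality, its frequency differs from its mean by at least $h$ with probability at most $2e^{-C_0J/12}$. There are at most $6J2^J$ trials. For a large absolute $C_0$, the probability of any such deviation is at most $1/10$. In particular, $a(P)\le1/10$.

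Under $Q\in\mathcal F$, (6) shows that some trial has $z_A(Q)\ge\gamma_j$, except with probability $e^{-3}$. That trial satisfies

$$2h\le|Q(A)-P(A)|\le2^bP(A),$$

so it sets the flag unless its frequency deviates by at least $h$. Thus $a(Q)\ge1-e^{-3}-1/10>2/3$.

The auditor uses $O(J^32^{r+b})$ observations. It stores one counter and one flag, which take $O(r+b)$ bits. ∎

#### B.1.4 Reducing the Error

*Proof of Corollary 1.* Integrating (2) shows that every $(n+1,s)$-auditor satisfies

$$\mathbb E\,\mathbf e_{\mathsf A}\le\int_0^\infty\min\{1,\eta/\alpha^2\}\,d\alpha=2\sqrt\eta. \tag{7}$$

For the first claim, run the learner, read one further observation $X$, and raise an alarm with probability $\ell(M,X)$. Under $P=\overline Q$, the observation $X$ is independent of $M$. Hence $a(P)\ge\inf_v\mathbb E_{\overline Q}\ell(v,X)$, and (7) applies.

For the second claim, let $\overline Q_M=\mathbb E[Q\mid M]$. Let $A_M$ be the event on which the density of $\overline Q_M$ exceeds that of $\overline Q$. Raise an alarm with probability

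$$\tfrac12\big(1+\mathbf 1_{A_M}(X)-\overline Q(A_M)\big).$$

Then $a(P)=1/2$ and $\mathbb E\,a(Q)=\frac12+\frac12\mathbb E\,d_{\rm TV}(\overline Q_M,\overline Q)$. By (7),

$$\mathbb E\,d_{\rm TV}(\overline Q_M,\overline Q)\le4\sqrt\eta.$$

Convexity gives $\mathbb E\,d_{\rm TV}(\widehat P_M,\overline Q_M)\le\mathbb E\,d_{\rm TV}(\widehat P_M,Q)$. The triangle inequality through $\overline Q_M$ and $\widehat P_M$ now yields

$$\mathbb E\,d_{\rm TV}(\overline Q,Q)\le4\sqrt\eta+2\,\mathbb E\,d_{\rm TV}(\widehat P_M,Q).\qquad∎$$

### B.2 Special Cases

#### B.2.1 Linear Equations

*Proof of Proposition 1.* Let $\mathbb F$ be the field with $q=2^b$ elements. Choose one nonzero vector from each line through the origin of $\mathbb F^d$. This gives $N\ge q^{d-1}$ vectors. The task $Q_\theta$ draws $u$ uniformly from them and outputs $(u,\langle u,\theta\rangle)$. Let $\theta$ be uniform on $\mathbb F^d$.

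The barycenter $P$ has an independent uniform label. Thus $L_Q\in\{0,q\}$ and $d_{\rm TV}(P,Q)=1-1/q$.

For an event $A$, the probability $Q_\theta(A)$ is an average of the $N$ indicators $\mathbf 1\{(u,\langle u,\theta\rangle)\in A\}$. These are pairwise independent, because any two of the chosen vectors are linearly independent. Hence $\operatorname{Var}Q_\theta(A)\le P(A)/N$, which proves part 1.

SCK also require events to have positive variance, which can only apply to nontrivial events. To meet this requirement, mix in an arbitrarily small proportion of uniformly random point masses. The barycenter is unchanged, $\mathcal V$ changes arbitrarily little, and every error remains at least $1/2$.

For part 2, store the set of solutions of the observed equations, and raise an alarm if it is nonempty after $d+2$ observations. Every task triggers the alarm. Under $P$, a union bound over $\theta$ gives alarm probability at most $q^{-2}\le1/4$. There are at most $4q^{i(d-i)+i}\le4q^{(d+1)^2/4}$ affine subspaces of codimension $i$, which gives the memory bound.

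For part 3, keep only observations whose vector is supported on the first $j$ coordinates. Each observation qualifies with probability at least $2^{j-d-1}$. By Markov's inequality, $8(j+2)2^{d-j}$ observations include at least $j+2$ qualifying ones with some probability $p\ge3/4$. This probability is the same under $P$ and under every task. Apply part 2 to the first $j+2$ of them, and raise no alarm if there are fewer. Then $a(Q)=p$ and $a(P)\le p/4$. ∎

#### B.2.2 Weakly Correlated Rules

*Proof of Corollary 2.* The likelihood ratio for rule $c$ is $1+yc(u)$, so $b=1$. The Gram matrix of the functions $yc(u)$ in $L^2(P)$ has operator norm at most 2. Under the uniform task distribution, therefore,

$$\mathbb E(Q(A)-P(A))^2=\frac1N\sum_c\big(\mathbb E_P[\mathbf 1_A\,yc(u)]\big)^2\le\frac{2P(A)}N.$$

We may thus take $r=\log N-1$, and then $\Delta=o(r)$.

Let the auditor run the learner and raise an alarm if it predicts one further label correctly. Then $a(P)=1/2$ and $\mathbb E\,\mathbf e_{\mathsf A}\ge\gamma$. Inequality (7) holds for any reference $P$, and gives $n+1\ge\gamma^22^{r-8\Delta}/4=N^{1-o(1)}$.

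For the upper bound, test each rule in turn on $O(\log N)$ fresh observations, and retain the first that makes no mistake. Distinct rules disagree with probability at least $1/4$, so a union bound proves correctness. ∎

#### B.2.3 Sparse Interactions

We use the hypercontractive inequality (O'Donnell, 2014, Theorem 9.21): a polynomial $f$ of degree at most $j$ on the uniform cube satisfies $\|f\|_i\le(i-1)^{j/2}\|f\|_2$ for $i\ge2$.

*Proof of Corollary 3.* Let $N=\binom dj$ and take the uniform task distribution. We first show that $\rho=30k^j/N$ is $k$-admissible whenever it is less than 1.

For $|g|\ge\rho$, write

$$\xi=\frac{L_g}{|g|}-1=y\sum_S\frac{g(S)}{N|g|}\,c_S(u).$$

It has mean zero and variance $\sigma^2\le1/(N|g|)$. Put $z=ek^{j/2}\sigma$, so that $z^2\le\rho/(4|g|)\le1/4$. Hypercontractivity and $j\ge2$ give

$$\mathbb E_P(1+\xi)^k\le1+\sum_{i=2}^k\Big(\frac{ek}{i}\Big)^i(i^{j/2}\sigma)^i\le1+\sum_{i\ge2}z^i\le1+2z^2\le1+\frac{\rho}{|g|}.$$

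For the lower bound, take $k=s$ and $K=\lceil\sqrt{\log d}\rceil$. If $\rho\ge1$, then $(d/s)^j$ is bounded by a constant and the claim is trivial. We may also assume $n\le d^j$, so that $n^{1/K}\le2^{j\sqrt{\log d}}$. For $C_j\ge j$, we have $1/\rho\le N\le2^s$, and hence $(2^s/\rho)^{2K/k}\le2^{4K}$. Theorem 1 with $\alpha=1/3$ gives

$$1\le450K\,2^{j\sqrt{\log d}+4K}\,n\cdot\frac{30s^j}{N}.$$

Since $N\ge(d/j)^j$, the lower bound follows.

For the upper bound, set $\ell=\lceil\log(9N)\rceil$ and $p=\lfloor(s-1)/\ell\rfloor-1$. For large $C_j$, we have $j\le p\le d$ and $p=\Omega(s/\log d)$.

In each round, use the seed to choose $p$ coordinates uniformly at random. Store $\ell$ observations restricted to those coordinates, with their labels. Set an alarm flag if some rule supported on those coordinates fits all of them. This takes $\ell(p+1)+1\le s$ bits.

Run $\lceil2N/\binom pj\rceil$ rounds. Under any task, some round contains the true support with probability at least $1-e^{-2}$, and that round sets the flag. Under $P$, at most $3N$ rules are tested in total, so the alarm probability is at most $3N2^{-\ell}\le1/3$. The number of observations is $O((d/s)^j\log^{j+1}d)$. ∎
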